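# Semi-tensor product-based one-bit compressed sensing with random shifts: the sharp error exponent 3/7 for fixed approximately sparse signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-tensor product (STP) measurements take $M=mk$ signs of a signal of length $N=nk$ using only an $m\times n$ Gaussian matrix. For this model, Hou and Liu stated recovery errors of order $(s\log n/m)^{1/2}$ for $s$-sparse signals and $(s\log n/m)^{1/4}$ for approximately sparse signals. We consider each fixed signal in the unit ball, under independent bit flips of known probability. With a logarithmic dither and a fast decoder, we first raise these two exponents to $1$ and $1/3$.

We then apply $n$ random cyclic shifts to the signal. For a suitable $k$, the root mean square error on approximately sparse signals becomes $O((s\log N/M)^{3/7})$, whereas a fully random Gaussian matrix is limited to the exponent $1/3$. When $s\le M\le N^{1-a}$ for a fixed $a>0$, the exponent $3/7$ cannot be improved by any $k$, any decoder, or any permutation and dither independent of the Gaussian matrix. For exactly sparse signals with $2k\le s\le cN$, we determine the minimax error up to absolute constants.

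**Keywords:** 1-bit compressed sensing, Semi-tensor product, Dither, Approximate sparsity, Minimax error

## 1 Introduction

One-bit compressed sensing (1-bit CS) [2] reconstructs a structured signal $x\in\mathbb R^N$ from the signs of $M$ linear measurements. A fully random measurement matrix has $MN$ entries, which makes it expensive to generate and store. Following the STP approach of Xie et al. [3], Hou and Liu [1] replaced it by $A\otimes I_k$, where $A$ has only $MN/k^2$ entries.

Their decoder is the closed-form estimator of Zhang et al. [4], which builds on Plan and Vershynin [5]. Their main theorem concerns a fixed signal and random bit flips. It states the errors
$$
O\Big(\sqrt{s\log n/m}\Big)\qquad\text{and}\qquad O\Big(\sqrt[4]{s\log n/m}\Big) \tag{1}
$$
for exactly and approximately sparse signals, respectively. Since $m=M/k$, both bounds deteriorate as $k$ grows. Their experiments nevertheless suggest that the STP can improve accuracy.

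Faster rates are known for fully random matrices; we quote them up to logarithms. For exactly sparse signals, the optimal noiseless error is $s/M$ [6]. It is attained efficiently by Matsumoto and Mazumdar [7] and, with dithers, by Chen and Yuan [8]. For approximately sparse signals, the error $(s/M)^{1/3}$ is attained in [8, 9]. Chen, Mazumdar and Yuan [10] recently proved that this rate is optimal for uniform recovery, both with Gaussian matrices and with uniformly dithered sub-Gaussian matrices. Chen and Maleki [11] obtained instance-optimal bounds in the noiseless Gaussian model.

We show that the STP can pass the exponent $1/3$, and we find how far it can go. Let $p>1/2$ be the probability that a bit is correct, and put $\beta=2p-1$. Our upper bounds hold for each fixed signal, with Gaussian $A$ and known $p$. The contributions are the following.

- In the model of [1], with a different dither distribution, we raise the exponents in (1) to $1$ and $1/3$ (Theorem 1 and Corollary 1). The decoder does not use $s$ and takes $O(mN\log m)$ operations.
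- With random cyclic shifts and a suitable $k$, the root mean square error on approximately sparse signals is $O\big((s\log(eN)/(\beta^2M))^{3/7}\big)$ (Theorem 2).
- We prove lower bounds for all decoders and for all permutations and dithers independent of $A$ (Theorem 3 and Corollary 2). For $s\le M\le N^{1-a}$, the best STP exponent is exactly $3/7$, while a fully random Gaussian matrix is limited to $1/3$ even for fixed signals. For exactly sparse signals with $2k\le s\le cN$, the upper and lower bounds agree up to constants.

Several ingredients come from earlier work. Random permutations were used to balance segments in unquantized CS by Fang et al. [12], and hashing was used in 1-bit CS by Nakos [13]. Knudson et al. [14] estimated norm and direction from separate measurements. Our dither has the density of logarithmic companding [15]. The direction estimator combines margin-based localization [16–18] with Lepski's rule [19], and its guarantee is a noisy, adaptive analogue of [11, Theorem 4.2]. The gain over fully random matrices comes from combining errors *relative to the norm of each segment* with the collision estimate (11).

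Section 2 collects notation and tools, and Section 3 specifies the measurements. Section 4 contains the decoder, the upper and lower bounds, and a discussion of the dither. Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and set $\operatorname{sign}(0)=1$. The letters $c,C$ denote positive absolute constants that may change from line to line, while numbered constants are fixed. For a random variable $X$, let $\|X\|_{L^q}=(E|X|^q)^{1/q}$. The standard normal distribution function is $\Phi$, and $I(\cdot\,;\cdot)$ is mutual information in nats.

For $v\in\mathbb R^n$, let $\|v\|_{(t)}$ be the Euclidean norm of its $t$ largest entries in magnitude. Let $\sigma_t(v)$ be the Euclidean norm of the remaining entries, so that $\sigma_t(v)\le\|v\|_1/\sqrt t$. The map $\mathcal T_t$ keeps the $t$ largest entries and normalizes the result, with $\mathcal T_t(0)=e_1$.

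Finally, put $\varphi(t)=t\log(en/t)$. On $[1,n]$, the function $\varphi$ increases and $\varphi(t)/t$ decreases.

### 2.2 Semi-tensor product and some lemmas

**Definition 1** (See [20]). For $A\in\mathbb R^{m\times n}$ and $x\in\mathbb R^{nk}$, the STP is $A\ltimes x=(A\otimes I_k)x$. The $l$-th *segment* of $x$ is
$$x^{(l)}=(x_l,x_{k+l},\dots,x_{(n-1)k+l})^T,\qquad l\in[k].$$

Defining segments of vectors in $\mathbb R^{mk}$ in the same way, we have $(A\ltimes x)^{(l)}=Ax^{(l)}$.

**Lemma 1** (Bernstein's inequality; see [21, Section 2.8]). *Let $X_1,\dots,X_b$ be i.i.d. with $E|X_1|^q\le q!\,\eta/2$ for all integers $q\ge2$. Then, for $\epsilon>0$,*
$$P\Big(\frac1b\sum_i(X_i-EX_i)\ge\epsilon\Big)\le\exp\Big(-\frac{b\epsilon^2}{2(\eta+\epsilon)}\Big).$$

**Lemma 2** (Fano's inequality; see [22]). *Let $S$ be uniform on a finite metric space with metric $d$. Suppose that $P(d(S,S_0)\le r)\le\alpha<1$ for every fixed $S_0$. Then every estimator $\hat S$ satisfies*
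$$P(d(S,\hat S)\le r)\le\frac{I(S;\hat S)+\log2}{\log(1/\alpha)}.$$

We also need a standard property of hard thresholding.

**Lemma 3.** *For $v\in\mathbb R^n$ and a unit vector $w$,*
$$\|\mathcal T_t(v)-w\|_2\le6\|v-w\|_{(t)}+4\sigma_t(w).$$

**Proof.** Let $T$ and $S$ index the $t$ largest entries of $v$ and $w$, respectively. Then
$$\|v_T-w\|_2\le\|v-w\|_{(t)}+\|w_{S\setminus T}\|_2+\sigma_t(w).$$
Since $\|v_{S\setminus T}\|_2\le\|v_{T\setminus S}\|_2$, we have $\|w_{S\setminus T}\|_2\le2\|v-w\|_{(t)}+\sigma_t(w)$. Normalization at most doubles the distance to a unit vector. ∎

## 3 Problem description

Let $N=nk$ and $M=mk$ with $m\ge2$. The matrix $A\in\mathbb R^{m\times n}$ has i.i.d. standard Gaussian entries and rows $a_i^T$. We observe
$$
y=\xi\odot\operatorname{sign}\big(A\ltimes(\Pi x)+\tau\big)\in\{-1,1\}^M. \tag{2}
$$
Here $\Pi$ is a permutation matrix, $\tau$ is a dither, and $\odot$ is the entrywise product. The entries of $\xi$ are independent signs, equal to $1$ with probability $p$, and $\beta=2p-1\in(0,1]$. The objects $A$, $\xi$ and $(\Pi,\tau)$ are independent. The decoder knows $A,\Pi,\tau$ and $p$. For $\Pi=I_N$, this is model (9) of [1].

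For $s\in[N]$, the exactly and approximately sparse sets are
$$
\mathbb K_s^*=\{x:\|x\|_2\le1,\ \|x\|_0\le s\},\qquad
\mathbb K_s=\{x:\|x\|_2\le1,\ \|x\|_1\le\sqrt s\}.
$$
The signals in [1] are the unit vectors of these sets; the radius $\sqrt s$ is the one used in the proof there.

Our upper bounds use the following designs, neither of which depends on the signal.

**Logarithmic dither.** Put $m_1=\lfloor m/2\rfloor$, $\kappa=k^{-1/2}$ and $L=\log(1+2\sqrt k)$. Every segment of $\tau$ equals the same vector $(\tau_1,\dots,\tau_m)^T$. We set $\tau_i=0$ for $i\le m_1$. The other entries are independent with density
$$
\frac1{L(z+\kappa)},\qquad 0\le z\le2. \tag{3}
$$

**Random shifts.** Split $x$ into $n$ consecutive groups of length $k$. The permutation $\Pi$ shifts each group cyclically by an independent, uniformly distributed amount. Thus, in any given segment of $\Pi x$, the entries are independent, and the $j$-th entry is a uniformly chosen entry of the $j$-th group.

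Besides $A$, these designs require storing at most $m+n$ numbers.

## 4 Main results

### 4.1 The proposed method

Each segment $v$ of $\Pi x$ is decoded separately from its bits
$$y_i=\xi_i\operatorname{sign}(\langle a_i,v\rangle+\tau_i),\qquad i\in[m].$$

**Step 1: direction.** Let $c_0$ be the small absolute constant chosen in the proof of Lemma 5. Put
$$
\lambda=\beta\sqrt{2/\pi},\qquad r_j=2^{-j-6},\qquad d_j=c_0\beta^2mr_j,\qquad
W_\eta(z)=\exp\Big(-\frac{(1-\eta^2)z^2}{2\eta^2}\Big).
$$
Choose disjoint sets $B_0,B_1,\ldots\subset[m_1]$ with $|B_h|=\lfloor\frac{m_1}3(\frac23)^h\rfloor$. For a unit vector $u$, let $P_u=I_n-uu^T$.

Call $J\ge0$ *admissible* if $d_J\ge\varphi(1)$. For such $J$, set $t_J=\max\{t\in[n]:\varphi(t)\le d_J\}$ and compute
$$
\begin{aligned}
u_0&=\mathcal T_{t_J}(G_0),& G_0&=\frac1{\lambda|B_J|}\sum_{i\in B_J}y_ia_i,\\
u_j&=\mathcal T_{t_J}(u_{j-1}+G_j),& G_j&=\frac1{\lambda|B_{J-j}|}\sum_{i\in B_{J-j}}y_iW_{16r_j}(\langle a_i,u_{j-1}\rangle)P_{u_{j-1}}a_i
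\end{aligned} \tag{4}
$$
for $j=1,\dots,J$. Denote the last iterate by $u^{[J]}$.

Let $\hat J$ be the largest admissible $J$ such that
$$
\|u^{[J]}-u^{[J']}\|_2\le2r_{J'}\quad\text{for all }J'\le J, \tag{5}
$$
and set $\hat w=u^{[\hat J]}$. If no $J$ is admissible, set $\hat w=e_1$.

**Step 2: norm.** For $i>m_1$, put $g_i=-\langle a_i,\hat w\rangle$ and $z_i=\tau_i/g_i$. Call $i$ *retained* if $1\le g_i\le2$ and $z_i\le1$. Let $\hat\rho$ be the smallest maximizer over $b\in[0,1]$ of
$$
\sum_{i\text{ retained}}y_i\,\mathbf 1\{z_i>b\}. \tag{6}
$$

**Step 3: assembly.** Assemble the $k$ vectors $\hat\rho\hat w$, apply $\Pi^{-1}$, and project onto the Euclidean unit ball. The result is $\hat x$.

There are at most $\log_2m$ admissible values of $J$, and each run of (4) uses each row at most once. The total cost is therefore $O(mN\log m)$ operations.

### 4.2 Theoretical guarantee

We first show that the update in (4) has a small bias.

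**Lemma 4.** *Let $u,w$ be unit vectors with $\|u-w\|_2\le r\le1/64$. Let $a$ be standard Gaussian and $y=\xi\operatorname{sign}\langle a,w\rangle$, where $\xi$ is an independent sign with mean $\beta$. Then*
$$\big\|u+\lambda^{-1}E[yW_{8r}(\langle a,u\rangle)P_ua]-w\big\|_2\le r/64.$$

**Proof.** Put $\eta=8r$, $h=P_uw$ and $\Sigma=I_n-(1-\eta^2)uu^T$. The function $W_\eta(\langle a,u\rangle)/\eta$ is the density of $\mathcal N(0,\Sigma)$ with respect to $\mathcal N(0,I_n)$. Under $\mathcal N(0,\Sigma)$, the mean of $\operatorname{sign}(\langle a,w\rangle)a$ is $\sqrt{2/\pi}\,\Sigma w/\sqrt{w^T\Sigma w}$.

We have $P_u\Sigma w=h$ and $w^T\Sigma w=\eta^2+(1-\eta^2)\|h\|_2^2$. Hence
$$
\lambda^{-1}E[yW_\eta(\langle a,u\rangle)P_ua]=\frac{h}{\sqrt{1+(1-\eta^2)\|h\|_2^2/\eta^2}}.
$$
Since $\|h\|_2\le r$, this vector is within $r^3/(2\eta^2)=r/128$ of $h$. Also $\|u+h-w\|_2=1-\langle u,w\rangle\le r^2/2\le r/128$. ∎

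The error on a segment will be measured by
$$
\mathcal E(v)=\min_{t\in[n]}\Big\{\frac{\|v\|_2\,\varphi(t)}{\beta^2m}+\sigma_t(v)\Big\}.
$$

**Lemma 5.** *Fix a segment $v$, and put $\rho=\|v\|_2$ and $\Delta=\|\rho\hat w-v\|_2$. For every $q\ge2$,*
$$\|\Delta\|_{L^q}\le C\Big(\mathcal E(v)+\frac{q\rho}{\beta^2m}\Big).$$

**Proof.** We may assume $v\ne0$. Put $w=v/\rho$, and call an admissible $J$ *good* if $\sigma_{t_J}(w)\le r_J/16$. If $J$ is good, so is every smaller index.

*One run.* Fix a good $J$. Admissibility gives $mr_J\ge1/c_0$. For $c_0\le1/9$, the sets used in (4) are therefore nonempty, and
$$|B_{J-j}|\,r_j\ge\frac{mr_J}{18}\Big(\frac43\Big)^{J-j}.$$

For $j\ge1$, condition on the earlier stages of this run, which use disjoint rows. For a fixed unit vector $f$, consider
$$X=y_iW_{16r_j}(\langle a_i,u_{j-1}\rangle)\langle P_{u_{j-1}}a_i,f\rangle.$$
The weight is at most $1$, has mean $16r_j$, and is independent of $P_{u_{j-1}}a_i$. Thus $X$ satisfies the hypothesis of Lemma 1 with $\eta=64r_j$. The same holds for $X=y_i\langle a_i,f\rangle$ at $j=0$, because $64r_0=1$. Consequently,
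$$P\big(\langle G_j-EG_j,f\rangle>r_j/64\big)\le\exp(-c_1\beta^2|B_{J-j}|r_j).$$

The union of $1/2$-nets of all $t$-dimensional coordinate spheres can be chosen with at most $\binom nt5^t\le e^{3\varphi(t)}$ points. Take $c_0=\min\{c_1/72,1/9\}$. A union bound gives
$$
P\big(\|G_j-EG_j\|_{(t_J)}>r_j/32\big)\le\exp\big(-d_J(4/3)^{J-j}\big). \tag{7}
$$

We have $EG_0=w$. If $\|u_{j-1}-w\|_2\le r_{j-1}$, Lemma 4 gives $\|u_{j-1}+EG_j-w\|_2\le r_j/32$. Outside the events in (7), Lemma 3 therefore yields inductively
$$\|u_j-w\|_2\le6(r_j/32+r_j/32)+r_j/4\le r_j.$$
Summing (7) and using $d_J\ge1$, we obtain $P(\|u^{[J]}-w\|_2>r_J)\le Ce^{-d_J}$.

*Selection.* Since $d_{J'}=2^{J-J'}d_J$, with probability at least $1-Ce^{-d_J}$ we have $\|u^{[J']}-w\|_2\le r_{J'}$ for all $J'\le J$. On this event $J$ satisfies (5). Hence $\hat J\ge J$ and $\|\hat w-w\|_2\le3r_J$.

Put
$$\epsilon_*=\min_{t\in[n]}\Big\{\frac{\varphi(t)}{c_0\beta^2m}+16\sigma_t(w)\Big\}.$$
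Every $J\ge0$ with $r_J\ge\epsilon_*$ is good. It follows that
$$P(\|\hat w-w\|_2>128\epsilon)\le Ce^{-c_0\beta^2m\epsilon}\qquad\text{for all }\epsilon\ge\epsilon_*.$$
Indeed, for $\epsilon\le1/64$ we use the largest $J$ with $r_J\ge\epsilon$, and for $\epsilon>1/64$ the event is empty. Integrating this tail and multiplying by $\rho$ proves the lemma. ∎

**Lemma 6.** *In the notation of Lemma 5, suppose that $\rho\le1$ and $\beta^2m\ge C_1qL$, where $C_1$ is a sufficiently large absolute constant. Then*
$$\|\hat\rho-\rho\|_{L^q}\le2\|\Delta\|_{L^q}+\frac{C(\rho+\kappa)qL}{\beta^2m}.$$

**Proof.** Condition on the data used in Step 1, which fixes $\hat w$ and $\Delta$. Put $\rho_0=\langle v,\hat w\rangle$ and $\rho_1=\|v-\rho_0\hat w\|_2$. Then $|\rho_0-\rho|\le\Delta$ and $\rho_1\le\Delta$. For $i>m_1$,
$$\langle a_i,v\rangle+\tau_i=g_i(z_i-\rho_0)+\rho_1g_i',$$
where $g_i'$ is standard Gaussian and independent of $(g_i,z_i)$.

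Let $b_\pm=\rho\pm2\Delta$. Given all pairs $(g_i,z_i)$, the bits are independent. A retained bit with $z_i>b_+$ has mean at least $\beta(2\Phi(1)-1)\ge2\beta/3$. A retained bit with $z_i<b_-$ has mean at most $-2\beta/3$.

Fix $b\in(b_+,1]$, and let $K$ count the retained indices with $b_+<z_i\le b$. List the retained bits with $z_i>b_+$ in increasing order of $z_i$, and denote their partial sums by $S_j$. If $\hat\rho\ge b$, comparing (6) at $\hat\rho$ and at $b_+$ shows that $S_j\le0$ for some $j\ge K$.

By Hoeffding's lemma, each listed bit satisfies
$$Ee^{-\beta y_i/3}\le e^{\beta^2/18-2\beta^2/9}=e^{-\beta^2/6}.$$
So $\exp(-\beta S_j/3+\beta^2j/6)$ is a nonnegative supermartingale. Its maximal inequality bounds the conditional probability of $\hat\rho\ge b$ by $e^{-\beta^2K/6}$.

By (3), an index is retained with $z_i\in dz$, for $0\le z\le1$, with probability
$$\Big(\int_1^2\frac{g\,d\Phi(g)}{L(gz+\kappa)}\Big)dz\ge\frac{c\,dz}{L(z+\kappa)}.$$
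The variable $K$ is binomial with at least $m/2$ trials. Averaging over it gives
$$P(\hat\rho\ge b)\le\Big(\frac{b_++\kappa}{b+\kappa}\Big)^{\omega},\qquad \omega=\frac{c\beta^2m}L.$$
Apply the same argument to $-y_i$, listing the points below $b_-$ in decreasing order. It gives $P(\hat\rho\le b)\le\big(\frac{b+\kappa}{b_-+\kappa}\big)^\omega$ for $0\le b<b_-$.

Thus the nonnegative variables
$$U_+=\log\frac{\max\{\hat\rho,b_+\}+\kappa}{b_++\kappa},\qquad U_-=\log\frac{\max\{\hat\rho,b_-\}+\kappa}{\hat\rho+\kappa}$$
satisfy $P(U_\pm\ge u)\le e^{-\omega u}$. Since $\Delta\le2\rho$,
$$|\hat\rho-\rho|\le2\Delta+(5\rho+\kappa)(e^{U_+}-1+U_-).$$
Choose $C_1$ so that $\omega\ge4q$. Then $\|U_-\|_{L^q}\le Cq/\omega$ and
$$\|e^{U_+}-1\|_{L^q}\le\|U_+\|_{L^{2q}}\|e^{U_+}\|_{L^{2q}}\le Cq/\omega.$$
These bounds do not depend on the conditioning, so the lemma follows. ∎

**Theorem 1.** *Fix $\Pi$ and $x$ with $\|x\|_2\le1$, and let $v_l=(\Pi x)^{(l)}$. Observe (2) with the logarithmic dither. For every $q\ge2$, the estimate of Section 4.1 satisfies*
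$$
\big(E\|\hat x-x\|_2^q\big)^{1/q}\le C\Big(\sum_{l=1}^k\mathcal E(v_l)^2\Big)^{1/2}+\frac{Cq\log(ek)}{\beta^2m}. \tag{8}
$$

**Proof.** Note that $1\le L\le2\log(ek)$. If $\beta^2m<C_1qL$, the claim follows from $\|\hat x-x\|_2\le2$.

Otherwise, the error $e_l$ on segment $l$ is at most $|\hat\rho-\rho|+\Delta$. Lemmas 5 and 6 give
$$\|e_l\|_{L^q}\le C\mathcal E(v_l)+C(\|v_l\|_2+\kappa)\frac{qL}{\beta^2m}.$$
Minkowski's inequality gives $\|\sum_le_l^2\|_{L^{q/2}}\le\sum_l\|e_l\|_{L^q}^2$, with no independence between segments required. Finally, $\sum_l(\|v_l\|_2+\kappa)^2\le4$, and the projection does not increase the error. ∎

To apply (8), we put
$$\varepsilon=\frac{\log(en)}{\beta^2m},\qquad R(v)=\|v\|_1-\|v\|_\infty.$$

**Lemma 7.** *For every $v\in\mathbb R^n$,*
$$\mathcal E(v)\le2\varepsilon\|v\|_2+2(\varepsilon\|v\|_2)^{1/3}R(v)^{2/3}.$$

**Proof.** If $R(v)=0$, use the index $1$ in the definition of $\mathcal E$. Otherwise let $t=\lceil(R(v)/(\varepsilon\|v\|_2))^{2/3}\rceil$ and use the index $\min\{t+1,n\}$. Removing the largest entry first shows that the approximation error is at most $R(v)/\sqrt t$. Hence $\mathcal E(v)\le(t+1)\varepsilon\|v\|_2+R(v)/\sqrt t$, which gives the claim. ∎

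**Corollary 1.** *Let $\Pi=I_N$, use the logarithmic dither, and let $q\ge2$. For each fixed signal, with probability at least $1-e^{-q}$,*
$$
\|\hat x-x\|_2\le\frac{Cq\log(ek)}{\beta^2m}+C\begin{cases}s\log(en)/(\beta^2m),&x\in\mathbb K_s^*,\\[2pt] \big(s\log(en)/(\beta^2m)\big)^{1/3},&x\in\mathbb K_s.\end{cases}
$$

**Proof.** We may assume $\varepsilon\le1$. In the first case, $\mathcal E(v_l)\le s\varepsilon\|v_l\|_2$. In the second, use Lemma 7 and Hölder's inequality:
$$\sum_l\|v_l\|_2^{2/3}R(v_l)^{4/3}\le\Big(\sum_l\|v_l\|_2^2\Big)^{1/3}\Big(\sum_lR(v_l)^2\Big)^{2/3}\le s^{2/3}.$$
Now apply Markov's inequality to (8). ∎

We can now state the main result. Write
$$\mu=\min\{1,\sqrt{s/k}\},\qquad Z=\frac{\beta^2M}{s\log(eN)}.$$

**Theorem 2.** *Observe (2) with the logarithmic dither and random shifts. For each fixed $x\in\mathbb K_s^*$,*
$$
\big(E\|\hat x-x\|_2^2\big)^{1/2}\le C\,\frac{s\log(eN/s)+k\log(eN)}{\beta^2M}. \tag{9}
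$$
*For each fixed $x\in\mathbb K_s$,*
$$
\big(E\|\hat x-x\|_2^2\big)^{1/2}\le C\Big(\frac{\mu s\log(en)}{\beta^2M}\Big)^{1/3}+\frac{Ck\log(eN)}{\beta^2M}. \tag{10}
$$
*In particular, if $Z\ge1$ and $\frac14sZ^{4/7}\le k\le4sZ^{4/7}$, then for each fixed $x\in\mathbb K_s$,*
$$
\big(E\|\hat x-x\|_2^2\big)^{1/2}\le C\Big(\frac{s\log(eN)}{\beta^2M}\Big)^{3/7}.
$$

**Proof.** Apply Theorem 1 with $q=2$, conditionally on $\Pi$. All segments of $\Pi x$ have the same distribution, so it remains to bound $kE\,\mathcal E(V)^2$ for one segment $V$. Its entries $V_j$ are independent, and $\rho=\|V\|_2$ satisfies $E\rho^2\le1/k$.

(1) Let $x\in\mathbb K_s^*$, and put $t_0=\max\{1,s/k\}\le n$. Let $T_j$ count the nonzero entries of $V$ other than $V_j$. It is independent of $V_j$, and it is a sum of independent indicators with total mean at most $t_0$. Therefore $E(1+T_j)^2\le5t_0^2$.

When $V_j\neq0$, we have $\|V\|_0=1+T_j$. Since $\varphi(t)\le\varphi(t_0)\max\{1,t/t_0\}$,
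$$
(\beta^2m)^2E\,\mathcal E(V)^2\le\sum_jEV_j^2\;E\varphi(1+T_j)^2\le\frac{6\varphi(t_0)^2}k.
$$
The inequality $k\varphi(t_0)\le s\log(eN/s)+k\log(en)$ now gives (9).

(2) Let $x\in\mathbb K_s$, and put $R=R(V)$. For every $j$ we have $R\le\|V\|_1-|V_j|$. Multiply by $|V_j|$, sum over $j$, and use independence:
$$
E\big[\|V\|_1R\big]\le\sum_{i\ne j}E|V_i|\,E|V_j|\le\frac{\|x\|_1^2}{k^2}\le\frac s{k^2}. \tag{11}
$$
The diagonal terms are absent because $R$ omits the largest entry.

Both $\rho$ and $R$ are at most $\|V\|_1$. Hence $\rho^{2/3}R^{4/3}\le\|V\|_1R$ and $R^2\le\|V\|_1R$. From (11) and Hölder's inequality, we obtain the two bounds
$$
kE[\rho^{2/3}R^{4/3}]\le\frac sk,\qquad
kE[\rho^{2/3}R^{4/3}]\le k(E\rho^2)^{1/3}(ER^2)^{2/3}\le\Big(\frac sk\Big)^{2/3}.
$$
Their minimum is $(\mu s/k)^{2/3}$. Lemma 7 then gives
$$kE\,\mathcal E(V)^2\le8\varepsilon^2+8(\varepsilon\mu s/k)^{2/3},$$
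which proves (10).

For the stated range of $k$, we have $\mu\le2Z^{-2/7}$. The two terms in (10) are at most $C(\mu/Z)^{1/3}$ and $Ck/(sZ)$, and both are $O(Z^{-3/7})$. ∎

**Remark 1.** Divisibility by $k$ is not a real restriction. Suppose that $N$ and a bit budget $M$ satisfy $Z\ge C$ and $sZ^{4/7}\le N$. Take $k=\lceil sZ^{4/7}\rceil$ and $m=\lfloor M/k\rfloor$, and pad the signal with zeros. This changes only the constants in (10).

**Remark 2.** When $k\gg s$, the $\ell_1$ constraint forces most segments to have norm far below $k^{-1/2}$. Sign measurements resolve each segment relative to its own norm, and this produces the factor $\mu$. On the other hand, a large entry influences only $M/k$ bits, which produces the second term in (10). The exponent $3/7$ balances these two effects.

### 4.3 Lower bounds

For given $m,n,k$ and $\beta$, define the minimax error
$$\mathcal R_k(\mathbb K)=\inf\ \sup_{x\in\mathbb K}\big(E\|\hat x-x\|_2^2\big)^{1/2}.$$
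The infimum is over all decoders and all laws of $(\Pi,\tau)$ independent of $(A,\xi)$. The case $k=1$ is the fully random Gaussian matrix.

All priors below are invariant under permutations of $[N]$. After conditioning on $(\Pi,\tau)$, it therefore suffices to bound their Bayes risk for $\Pi=I_N$ and an arbitrary deterministic $\tau$.

The first lemma shows that a known large entry masks the rest of its segment.

**Lemma 8.** *Let $v_0\in\mathbb R^n$ be fixed with $\|v_0\|_2\ge\rho>0$, and let $V$ be a random vector vanishing on the support of $v_0$. Let $a$ be standard Gaussian and $\xi$ a sign with mean $\beta$, with $a,\xi,V$ independent. For fixed $\tau_0\in\mathbb R$ and $y=\xi\operatorname{sign}(\langle a,v_0+V\rangle+\tau_0)$,*
$$I(V;y\mid a)\le C\beta^2(E\|V\|_2^2)^{1/2}/\rho.$$

**Proof.** Given $a$, let $Q\le1/2$ be the probability of the less likely value of the unflipped sign.

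If $\beta^2\le1/2$, we bound the mutual information by the $\chi^2$-divergence between the joint law of the unflipped and observed signs and the product of its marginals. This divergence equals
$$\frac{4\beta^2Q(1-Q)}{1-\beta^2(1-2Q)^2}\le8\beta^2Q.$$
If $\beta^2>1/2$, we bound it by the binary entropy of $Q$. In both cases it is at most $C\beta^2Q^{2/3}$.

Put $\zeta=\langle a,v_0\rangle+\tau_0$ and $\nu^2=E[\langle a,V\rangle^2\mid a]$. These depend on disjoint entries of $a$, so they are independent. The density of $\zeta$ is at most $1/\rho$, and Markov's inequality gives $Q\le\nu^2/\zeta^2$. Thus
$$EQ^{2/3}\le\frac1\rho E\int_{\mathbb R}\min\{1,\nu/|z|\}^{4/3}\,dz=\frac{8E\nu}\rho.$$
Finally, $E\nu\le(E\|V\|_2^2)^{1/2}$. ∎

**Lemma 9.** *There is an absolute constant $c_2\in(0,1/2)$ with the following property. Let $n\ge2$, let $1\le D\le c_2N$ be an integer, and let $\rho,\delta>0$ satisfy*
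$$
\delta\le c_2\,\frac{\rho\sqrt k\,D\log(N/D)}{\beta^2M}. \tag{12}
$$
*Choose disjoint sets $H,S\subset[N]$ of sizes $k$ and $D$ uniformly at random. Put $\theta=\delta/\sqrt D$ and $x=\rho\mathbf 1_H+\theta\mathbf 1_S$. Then every decoder has $E\|\hat x-x\|_2^2\ge c\delta^2$.*

**Proof.** Let $\Omega$ consist of the positions outside $H$ whose segment meets $H$. Put $S'=S\cap\Omega$ and $D'=|S'|$.

A position outside $H$ belongs to $\Omega$ with probability at least
$$1-\Big(1-\frac{n-1}{N-1}\Big)^k\ge1-e^{-1/2}.$$
Since $|\Omega|/(N-k)\le1$, this ratio is at least $1/5$ with probability at least $1/5$. For such $H$, we have $E[D'/D\mid H]\ge1/5$, so $D'\ge D/10$ with conditional probability at least $1/10$. Hence, with probability at least $1/50$,
$$|\Omega|\ge N/10\qquad\text{and}\qquad D'\ge D/10.$$

Reveal $H$ and $S\setminus\Omega$ to the decoder, and condition on values for which this event holds. Then $S'$ is uniform among the $D'$-subsets of $\Omega$. For small $c_2$, the ratio $\Gamma=|\Omega|/D'$ is at least $\max\{2^{16},\sqrt{N/D}\}$.

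Put $V=\theta\mathbf 1_{S'}$. The bits are independent given $(A,S')$, and segments that miss $H$ carry no information about $S'$. Lemma 8, the Cauchy–Schwarz inequality and (12) give
$$
I(S';A,y)\le\frac{C\beta^2m}\rho\sum_l\big(E\|V^{(l)}\|_2^2\big)^{1/2}
\le\frac{C\beta^2m\sqrt k\,\delta}\rho\le Cc_2D\log\frac ND\le\frac{D'}{16}\log\Gamma,
$$
provided that $c_2$ is small enough.

Let $\hat S$ be a $D'$-subset of $\Omega$ minimizing $\|\theta\mathbf 1_{\hat S}-\hat x_\Omega\|_2$. Then $\theta^2|\hat S\triangle S'|\le4\|\hat x-x\|_2^2$. For any fixed $D'$-subset $S_0$,
$$P(|S_0\triangle S'|\le D')=P(|S_0\cap S'|\ge D'/2)\le2^{D'}\Gamma^{-D'/2}\le\Gamma^{-D'/4}.$$
By Lemma 2, $|\hat S\triangle S'|>D'$ with probability at least $1/2$. The conditional risk is therefore at least $\theta^2D'/8\ge\delta^2/80$. ∎

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold.*

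*(a) For all parameters,*
$$\mathcal R_k(\mathbb K_s)\ge\mathcal R_k(\mathbb K_s^*)\ge c\min\Big\{1,\frac{k\log(e\min\{s,k\})}{\beta^2M}\Big\}.$$

*(b) If $2k\le s\le cN$, then*
$$\mathcal R_k(\mathbb K_s^*)\ge c\min\Big\{1,\frac{s\log(eN/s)}{\beta^2M}\Big\}.$$

*(c) If $s\le M\le cN$, then*
$$\mathcal R_k(\mathbb K_s)\ge c\min\Big\{1,\Big(\frac{\mu s\log(N/M)}{\beta^2M}\Big)^{1/3}\Big\}.$$

**Proof.** (a) We use Assouad's method [23] at a random scale. Let $J$ be the number of integers $j\ge0$ with $4^j\le\max\{1,\min\{s,k\}/2\}$. Then $J\ge c\log(e\min\{s,k\})$.

Choose one such $j$ uniformly, followed by a uniform set $H\subset[N]$ of size $4^j$. Put $\rho=2^{-j-1}$ and fix $\delta\in(0,1]$. For $b\in H$, set $x_b=\rho(1+\delta\chi_b)$ with independent fair bits $\chi_b\in\{0,1\}$. Set the other entries to zero. Then $x\in\mathbb K_s^*\subset\mathbb K_s$.

Choose $b\in H$ uniformly. Its segment $l$ is uniform on $[k]$ and independent of $j$. With probability at least $1-(4^j-1)/k\ge1/2$, this segment contains no other element of $H$. In that case we call $b$ *isolated*.

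Let $g_1,\dots,g_m$ be the entries of $A$ that multiply $x_b$. Let $K$ count the indices $i$ with
$$\operatorname{sign}(\rho g_i+\tau_i^{(l)})\ne\operatorname{sign}(\rho(1+\delta)g_i+\tau_i^{(l)}).$$
Given $j$ and $l$, index $i$ is counted with probability at most $\delta\psi(\tau_i^{(l)}/\rho)$, where $\psi(z)=|z|e^{-z^2/8}$. Since $\sup_z\sum_{j\in\mathbb Z}\psi(2^jz)<\infty$, averaging over $j$ gives $EK\le Cm\delta/J$. Take $\delta=\min\{1,cJ/(\beta^2m)\}$, so that $\beta^2EK\le1/4$.

Now condition on $A,j,H,b$ and on all $\chi_{b'}$ with $b'\ne b$. If $b$ is isolated, the two possible laws of $y$ have Hellinger affinity $(1-\beta^2)^{K/2}$. The average error of any test is at least one quarter of the squared affinity [23]. Hence every test for $\chi_b$ errs with overall probability at least
$$\tfrac14E\big[\mathbf 1\{b\text{ isolated}\}(1-\beta^2K)\big]\ge\tfrac1{16}.$$
Apply this to the test that rounds $\hat x_b$ to the nearer of its two possible values. It gives
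$$E\|\hat x-x\|_2^2\ge E\big[4^j(\hat x_b-x_b)^2\big]\ge\delta^2/256.$$

(b) Apply Lemma 9 with $D=\lfloor s/2\rfloor$ and $\rho=1/(2\sqrt k)$. Let $\delta$ be the smaller of $1/2$ and the right-hand side of (12). The signals have at most $k+D\le s$ nonzero entries and norm at most $1$.

(c) Put $\Lambda=\log(N/M)\ge1$, and choose
$$\rho=\frac\mu{2\sqrt k},\qquad\delta^3=\frac{c_2}{32}\min\Big\{1,\frac{\mu s\Lambda}{\beta^2M}\Big\},\qquad D=\Big\lfloor\frac s{4\delta^2}\Big\rfloor.$$
Then $\delta\le1/2$ and $D\ge s/(8\delta^2)$. The signals of Lemma 9 lie in $\mathbb K_s$, because
$$\|x\|_2^2=\mu^2/4+\delta^2\le1,\qquad\|x\|_1=\mu\sqrt k/2+\delta\sqrt D\le\sqrt s.$$
Since $s/\mu^2=\max\{s,k\}\le M$, we also have
$$D\le C\max\{s,(s/\mu^2)^{1/3}M^{2/3}\}\le CM.$$
For sufficiently small $M/N$, it follows that $n\ge2$, $D\le c_2N$ and $\log(N/D)\ge\Lambda/2$. The right-hand side of (12) is then at least $c_2\mu s\Lambda/(32\delta^2\beta^2M)\ge\delta$. Lemma 9 completes the proof. ∎

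**Corollary 2.** *(i) If $2k\le s\le cN$, then, up to absolute constants,*
$$\mathcal R_k(\mathbb K_s^*)\asymp\min\Big\{1,\frac{s\log(eN/s)+k\log(ek)}{\beta^2M}\Big\}.$$

*(ii) Fix $a\in(0,1)$. Suppose that $N$ is sufficiently large in terms of $a$, that $M\le N^{1-a}$, and that $Z\ge1$. Then, with $c_a>0$ depending only on $a$,*
$$\mathcal R_1(\mathbb K_s)\ge c_aZ^{-1/3},\qquad
\mathcal R_k(\mathbb K_s)\ge c_a\Big(\frac{\log(es)}{\log(eN)}\Big)^{1/7}Z^{-3/7}\quad\text{for every }k.$$

**Proof.** (i) Combine (9) with Theorem 3(a) and (b), noting that $k\log n\le s\log(eN/s)$ for $k\le s$.

(ii) Here $s\le M$ and $\log(N/M)\ge a\log N$. For $k\le s$, Theorem 3(c) gives the bound $c_aZ^{-1/3}$, which suffices.

For $k>s$, put
$$\gamma=\frac{\log(es)}{\log(eN)},\qquad X=\Big(\frac{\sqrt{s/k}}{Z}\Big)^{1/3},\qquad Y=\frac{\gamma k}{sZ}.$$
Parts (a) and (c) give $\mathcal R_k(\mathbb K_s)\ge c_a\min\{1,\max\{X,Y\}\}$. Finally,
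$$\max\{X,Y\}\ge X^{6/7}Y^{1/7}=\gamma^{1/7}Z^{-3/7}.\qquad∎$$

**Remark 3.** Under the assumptions of (ii), the last bound of Theorem 2 is optimal over all $k$ up to a factor $C_a(\log(eN)/\log(es))^{1/7}$. This factor is bounded when $s$ is at least a fixed positive power of $N$. The bound improves on every decoder and independent dither for a fully random Gaussian matrix by a factor of order $Z^{2/21}$.

By (i), exactly sparse signals lose only a constant factor under the STP when $2k\le s\le cN$ and $k\log(ek)\le s\log(eN/s)$, although the matrix has $k^2$ times fewer entries.

**Remark 4.** The permutation has to be random. For any fixed $\Pi$, some signals occupy a single segment and influence only $m$ bits. Theorem 3(c), applied to that segment with $k=1$, gives the lower bound $c\min\{1,(s\log(n/m)/(\beta^2m))^{1/3}\}$ when $s\le m\le cn$.

### 4.4 Discussion on dither technique

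Even when $\|x\|_2=1$ is known, the norms of the segments are unknown and may lie on many scales. The density (3) gives comparable mass to each dyadic scale between $k^{-1/2}$ and $1$. Theorem 3(a) shows that the resulting factor $\log(ek)$ is necessary when $k\le s$. Because directions are estimated from undithered bits, this factor enters (8) only additively.

Unequal segment norms also affect the statement (1). With the uniform dither on $[-1,1]$ selected in [1, Remark 2], Gaussian integration by parts gives
$$E[y_ia_i]=\beta\big(2\Phi(1/\|v\|_2)-1\big)v$$
for a nonzero segment $v$. The coefficient depends on $\|v\|_2$, whereas [1, Lemma 4] uses one coefficient for all segments.

For example, take $k=2$ and segment norms $3/5$ and $4/5$. As $m\to\infty$, the solution of the program in [1] converges to a unit vector different from $x$. Thus, for a dither of fixed width and $k\ge2$, the bounds (1) need an additional bias term. Our proofs do not use those bounds.

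## 5 Conclusion

With random shifts and a logarithmic dither, STP measurements can both reduce storage and improve accuracy. For approximately sparse signals and $s\le M\le N^{1-a}$, their best error exponent is $3/7$, compared with $1/3$ for a fully random Gaussian matrix. For exactly sparse signals with $2k\le s\le cN$, we determined the minimax error up to constants.

The guarantees concern each fixed signal, and our decoder, unlike that of [1], uses the flip probability. Optimality is proved within model (2), with Gaussian $A$ and signals in the unit ball. It remains open to remove the logarithmic factor in Remark 3 for small $s$. The analysis is theoretical, and we have not optimized the constants or tested the method numerically.
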